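# When $K$-Identification Becomes Transmission: Exact Thresholds for Union Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

In $K$-identification, a receiver decides whether the transmitted message belongs to a set of $K$ targets that the sender does not know. We study codes with vanishing errors whose decoder is a union of individual decoding sets, with $K=2^{\kappa n}$ at blocklength $n$. On the Gaussian channel with slow fading, receiver side information and worst-case signal-to-noise ratio $S>0$, deterministic codes of this kind can exceed the Shannon capacity if and only if $\kappa<\frac12\log\frac{1+2S}{1+S}$. Below this value we determine their capacity to within half a bit. For every discrete memoryless channel, we find the exact value of $\kappa$ above which every such code can be decoded with probability bounded away from zero. With deterministic encoding it is $\max_P I(X';Y|X)$, where $X'$ is a fresh draw from the posterior of $X$ given $Y$. With stochastic encoding it is a second single-letter expression. We also prove that Ahlswede's inner bound $R+2\kappa\le C$ is tight for union decoders on discrete memoryless channels.

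## 1 Introduction

A receiver that only tests whether one particular message was sent can handle far more messages than one that must decode. Ahlswede and Dueck [1] showed that a stochastic encoder supports about $2^{2^{nC}}$ messages on a discrete memoryless channel (DMC) of capacity $C$. Deterministic encoders also gain over transmission, and on Gaussian channels their codebooks grow as $2^{(n\log n)R}$ [2]. Colomer, Deppe, Boche and Winter [3] recently proved that the optimal $R$ is $1/2$.

In Ahlswede's $K$-identification problem [5], the receiver tests membership in an arbitrary set of $K$ messages. For a DMC with stochastic encoding, $K=2^{\kappa n}$ and $2^{2^{nR}}$ messages, he showed that the region $R+2\kappa\le C$ is achievable. Salariseddigh, Spahovic and Deppe [6] studied deterministic $K$-identification (DKI) on the Gaussian channel with slow fading (GSF). In their model each message has its own decoding set, and the receiver accepts when the output lies in the *union* of the sets of its targets. For $K=n^\alpha$ with $\alpha<1$, they placed the capacity on the $n\log n$ scale between $(1-\alpha)/4$ and $1+\alpha$. The codes of [3] can have super-polynomially small errors, so a union bound now shows that polynomially many targets cost nothing on that scale.

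It remains to ask how many targets can be served before the gain over transmission is lost. Dabbabi, Salariseddigh, Deppe and Boche [7] took up this question for the binary symmetric channel (BSC) and obtained a sufficient condition on $\kappa$ from Gilbert–Varshamov codes. The upper bound of [6] gives no answer, since it weakens as $K$ grows. The rate–reliability converses of [1, 4] assume exponentially small errors, which the union model does not require. In the noiseless case, union decoding corresponds to cover-free families, where the transition occurs when $K$ is of the order of the square root of the number of outputs [8, 9]. We know of no earlier determination of the transition for a noisy channel.

### 1.1 Contributions

All results concern union decoders, as in [6, 7]. The converses do not cover decoders that depend on the target set in an arbitrary way.

- **Critical Target Rate.** On the GSF with gains bounded away from zero, the DKI capacity exceeds the Shannon capacity exactly when $\kappa<\frac12\log\frac{1+2S}{1+S}$. In that range our bounds differ by less than half a bit.
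- **Decoding Thresholds.** For the GSF and for every DMC, we find the exact $\kappa$ above which vanishing identification errors force the message to be decodable with probability bounded away from zero. We do so for deterministic and for stochastic encoders. For symmetric DMCs, the deterministic threshold is also the point where the gain in rate ends.
- **Ahlswede's Region.** On every DMC, stochastic codes with union decoders cannot improve on $R+2\kappa\le C$.
- **Technical Novelty.** We resample the message from its posterior and then apply a strong converse for transmission. Alrabiah and Guruswami [10] use this strategy for binary codes, where it recovers the Plotkin and Elias–Bassalygo bounds. Here the role of distance is played by the information $I(\mathbf X';\mathbf Y|\mathbf X)$ that the resampled codeword carries about the noise. We show that this quantity limits $K$, and we bound it sharply for all input distributions, using inequalities of Han [11] and Stam [12]. The proof for Ahlswede's region adapts the private-subset argument for cover-free families [8] by sampling inputs, as in channel resolvability [13].

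### 1.2 Organization

Section 2 defines the channels and codes. Section 3 states the results and gives the achievability and converse proofs. Section 4 lists open questions. The appendices prove two lemmas and Theorem 3.

### 1.3 Notations

Logarithms and entropies are to base 2, and $[M]=\{1,\dots,M\}$. Bold letters denote sequences of length $n$. We write $h$ for differential entropy and $h_2$ for binary entropy. A *replica* of $X$ given $U$ is a variable $X'$ drawn from $P_{X|U}(\cdot|U)$, conditionally independent of all previously defined variables given $U$.

## 2 System Model and Preliminaries

### 2.1 System Model

The GSF is
$$Y_t=gx_t+Z_t,\qquad \|\mathbf x\|^2\le nP_{\rm avg},$$
with i.i.d. noise $Z_t\sim\mathcal N(0,\sigma^2)$. The gain $g\in\mathcal G$ is constant over the block and known only to the decoder. We assume $\gamma=\inf_{g\in\mathcal G}|g|>0$ and set
$$S=\gamma^2P_{\rm avg}/\sigma^2,\qquad C=\tfrac12\log(1+S).$$

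A DMC $W$ has finite alphabets $\mathcal X,\mathcal Y$ and no cost constraint. For an input law $P$, let $X\sim P$, let $Y$ be the output, and let $X'$ be a replica of $X$ given $Y$. Put $I(P)=I(X;Y)$, $C=\max_PI(P)$, and
$$J(P)=I(X';Y|X)=I(X;Y)-I(X;X').$$
The function $J$ is continuous. Its upper concave envelope $\hat J(P)$ is the supremum of $\sum_uP_U(u)J(P_u)$ over finite mixtures with $\sum_uP_U(u)P_u=P$.

### 2.2 $K$-Identification Coding

**Definition 1 (Union code).** An $(n,M,K,e_1,e_2)$ union code assigns to each $i\in[M]$ a distribution $E_i$ on admissible inputs and a set $T_i$ of outputs. Let $P_i$ be the output law of message $i$. For every $\mathbb K\subseteq[M]$ with $|\mathbb K|\le K$, we require
$$P_i\Big(\bigcup_{j\in\mathbb K}T_j\Big)\ge1-e_1\quad(i\in\mathbb K),\qquad P_i\Big(\bigcup_{j\in\mathbb K}T_j\Big)\le e_2\quad(i\notin\mathbb K).$$
On the GSF, the sets may depend on $g$, and the conditions must hold for all $g\in\mathcal G$. The code is *deterministic* if each $E_i$ is a point mass at a codeword $\mathbf c_i$. General codes are called *stochastic*.

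A *$\kappa$-sequence* consists of one code for each large $n$, with $K\ge2^{\kappa n}$ and $e_1,e_2\to0$. The DKI capacity $\mathbb C_{\rm DKI}(\kappa)$ is the supremum of $\liminf\frac1n\log M$ over deterministic $\kappa$-sequences. A transmission code with maximal error $e$ is a union code for every $K$, with $e_1=e_2=e$. Hence $\mathbb C_{\rm DKI}(\kappa)\ge C$.

Let $P_{\rm c}$ be the optimal probability of guessing a uniform message from the channel output. On the GSF we evaluate it at gain $\gamma$.

**Definition 2 (Decoding threshold).** A class of encoders has decoding threshold $\kappa^*$ if both of the following hold.

1. For $\kappa>\kappa^*$, every $\kappa$-sequence in the class has $\liminf P_{\rm c}>0$.
2. For $0<\kappa<\kappa^*$, some $\kappa$-sequence in the class has $P_{\rm c}\to0$ exponentially.

### 2.3 Normalization and Standard Bounds

After rescaling, the GSF has inputs with $\|\mathbf x\|^2\le nS$ and noise variance $\gamma^2/g^2\le1$. We claim that it suffices to treat
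$$\mathbf Y=\mathbf x+\mathbf Z,\qquad\mathbf Z\sim\mathcal N(0,I_n),\qquad\|\mathbf x\|^2\le nS.\tag{1}$$

Given a GSF code, choose $|g|$ so close to $\gamma$ that the two noise laws are within total variation $1/n$. The decoding sets for this $g$ give a code for (1) whose errors are larger by at most $1/n$.

Given a code for (1), a receiver with gain $g$ can add noise of variance $1-\gamma^2/g^2$ and then form the list $\{j:\mathbf y\in T_j\}$. This is a randomized rule with finitely many actions, applied to finitely many atomless laws. By the Dvoretzky–Wald–Wolfowitz theorem [14], some deterministic rule has the same distribution of actions under each of these laws. It defines decoding sets for gain $g$ with unchanged errors.

We use two standard bounds. First, a uniformly random direction in $\mathbb R^n$ and a fixed direction satisfy
$$\Pr[\text{cosine}\ge a]\le(1-a^2)^{(n-1)/2},\qquad0\le a\le1.\tag{2}$$
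Second, if the $P_i$ have densities $p_i$, then for every probability density $q$ and every $\Lambda>0$,
$$P_{\rm c}\le\frac1M\sum_iP_i\{p_i>\Lambda q\}+\frac\Lambda M.\tag{3}$$

**Lemma 1.** For $M$ codewords of squared norm at most $nS$, observed in Gaussian noise of variance $s>0$, and for every $a>0$,
$$P_{\rm c}\le2e^{-a^2/(4n)}+e^a(1+S/s)^{n/2}/M.$$

*Proof.* Take $q=\mathcal N(0,(S+s)I_n)$. At the output $\mathbf c_i+\sqrt s\,\mathbf Z$,
$$\ln\frac{p_i}q-\frac n2\ln\Big(1+\frac Ss\Big)\le\frac{S(n-\|\mathbf Z\|^2)+2\sqrt s\,\langle\mathbf c_i,\mathbf Z\rangle}{2(S+s)}.$$
The right side exceeds $a$ only if $n-\|\mathbf Z\|^2>a$ or $\langle\mathbf c_i,\mathbf Z\rangle>a\sqrt S$. By the Chernoff bound, each event has probability at most $e^{-a^2/(4n)}$. Now apply (3). ∎

## 3 Capacity and Decoding Thresholds

### 3.1 Main Results

**Theorem 1.** Consider union codes for the GSF with $\gamma>0$. Let $\kappa>0$, $u=1-2^{-2\kappa}$, and
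$$\kappa_{\rm d}=\frac12\log\frac{1+2S}{1+S},\qquad\kappa_{\rm s}=\frac14\log(1+2S).$$

(a) If $\kappa\ge\kappa_{\rm d}$, then $\mathbb C_{\rm DKI}(\kappa)=C$.

(b) If $\kappa<\kappa_{\rm d}$, then
$$C<\frac12\log\frac{(S+u)^2}{4Su(1-u)}\le\mathbb C_{\rm DKI}(\kappa)\le\frac12\log\frac{S+u}{2u}.$$
The two bounds differ by $\frac12\log\frac{2S(1-u)}{S+u}<\frac12$.

(c) The decoding threshold is $\kappa_{\rm d}$ for deterministic encoders and $\kappa_{\rm s}$ for stochastic encoders.

**Theorem 2.** Consider union codes for a DMC.

(a) The decoding thresholds for deterministic and stochastic encoders are, respectively,
$$\kappa_{\rm d}=\max_PJ(P),\qquad\kappa_{\rm s}=\frac12\sup_P\big[I(P)+\hat J(P)\big].$$

(b) If $\kappa>\kappa_{\rm d}$, then $\mathbb C_{\rm DKI}(\kappa)=C$. If $0<\kappa<\hat J(P)$ for some capacity-achieving $P$, then $\mathbb C_{\rm DKI}(\kappa)>C$.

(c) Suppose that the channel is symmetric, meaning that a group acts on both alphabets, preserves $W$, and is transitive on $\mathcal X$. Then $\mathbb C_{\rm DKI}(\kappa)>C$ for all $0<\kappa<\kappa_{\rm d}$.

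In both theorems, the proof gives the following bound above the relevant threshold $\kappa^*$:
$$\liminf_{n\to\infty}P_{\rm c}\ge1-\kappa^*/\kappa.\tag{4}$$

**Theorem 3.** Fix a DMC and $e_1,e_2>0$ with $e_1+e_2<1$. Let $M^*$ be the largest size of a stochastic union code with $K=\lceil2^{\kappa n}\rceil$. If $0<\kappa<C/2$, then
$$\lim_{n\to\infty}\tfrac1n\log\log M^*=C-2\kappa.$$
If $\kappa>C/2$, then $\log M^*=O(n)$.

Theorems 1 and 2 are proved in Sections 3.2 and 3.3. Theorem 3 is proved in Appendix C.

**Remark 1.** Three special cases illustrate the formulas.

- **GSF.** We have $\kappa_{\rm d}<\min(C,\frac12)$. Thus $2^{n/2}$ targets remove the gain of deterministic identification at every signal-to-noise ratio.
- **BSC.** For crossover probability $p\to0$ and a fixed Bernoulli$(\pi)$ input with $0<\pi<1$, expanding $J=H(X'|X)-H(X|Y)$ gives $J=p\log(e/p)-2p\,h_2(\pi)+o(p)$. So the uniform input does not maximize $J$ for small $p$. This is why our construction uses superposition.
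- **Noiseless channel.** Here $\kappa_{\rm d}=0$ and $\kappa_{\rm s}=C/2$, in agreement with the square-root transition for cover-free families.

**Remark 2.** For deterministic codes on a DMC, (4) implies that the code contains a reliable transmission subcode of the same asymptotic rate [15]. However, (4) cannot in general be improved to $P_{\rm c}\to1$.

To see this, let the input $(k,b)\in\{1,2\}\times\{0,1\}$ produce two bits, of which the $k$th equals $b$ and the other is uniform. The inputs are the edges of a 4-cycle whose vertices are the outputs. Give them probabilities $p_m$ in cyclic order. From $h_2(x)\ge4x(1-x)$ and Cauchy–Schwarz,
$$H(Y|X,X')\ge\sum_m\frac{2p_m^2}{p_{m-1}+2p_m+p_{m+1}}\ge\frac12,$$
with equality for the uniform input. Since $H(Y|X)=1$, we get $\kappa_{\rm d}=\frac12$. Now take the $2^{n+1}$ words with constant $k$, and use their output supports as decoding sets. This is a $\kappa$-sequence for every $\kappa<1$, and it has $P_{\rm c}=\frac12$. It meets (4) as $\kappa\uparrow1$.

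### 3.2 Achievability

The proof has two steps.

- **Step 1:** We turn undecodable families with small pairwise overlaps into union codes.
- **Step 2:** We construct such families for both channels.

#### From Overlaps to Codes

Given codewords $\mathbf c_1,\dots,\mathbf c_N$ (repetitions allowed), sets $T_1,\dots,T_N$ and a number $\theta>0$, put
$$\omega_{ij}=P_i(T_i\cap T_j),\qquad\delta_i=P_i(T_i^c)+\sum_{j\ne i}\omega_{ij}\mathbf 1\{\omega_{ij}>\theta\}.$$
A sequence of such systems is an *$(N,\theta,B)$-family*, where $B\ge1$ and all three parameters depend on $n$, if
$$\frac1N\sum_i\delta_i\to0,\qquad\frac1N\sum_{i\ne j}\omega_{ij}=O(B),\qquad P_{\rm c}\to0\text{ exponentially}.\tag{5}$$
By Markov's inequality, it suffices to verify (5) in expectation over a random construction. Keeping only a constant fraction of the indices increases each quantity in (5) by at most a constant factor.

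**Lemma 2.** Suppose that an $(N,\theta,B)$-family exists. Let $\kappa>0$ and $K=\lceil2^{\kappa n}\rceil$.

(a) If $K\theta\to0$, there is a deterministic $\kappa$-sequence with $M\ge N/2$ and exponentially small $P_{\rm c}$.

(b) If $\theta N\ge1$ and $KB^2\sqrt{\theta/N}\to0$, there is a stochastic $\kappa$-sequence with exponentially small $P_{\rm c}$.

*Proof.* The type I error of message $i$ is at most $\delta_i$. Its type II error is at most $P_i(T_i^c)+\sum_{j\in\mathbb K}\omega_{ij}\le\delta_i+K\theta$. Keeping the half of the indices with the smallest $\delta_i$ proves (a). Part (b) is proved in Appendix A. ∎

#### Codebook Construction and Decoding for the GSF

Set
$$u^*=\frac S{1+2S}=1-2^{-2\kappa_{\rm d}},\qquad R_0(v)=\frac12\log\frac{(S+v)^2}{4Sv(1-v)}.$$
The identity
$$(S+v)^2-4S(1+S)v(1-v)=\big(S-(1+2S)v\big)^2$$
shows that $R_0(v)>C$ for $0<v<u^*$. Fix such a $v$, a rate $R\in(C,R_0(v))$, and a sufficiently small $\epsilon>0$. The constants in $O(\epsilon)$ below depend only on $S$ and $v$.

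Draw $N=\lceil2^{nR}\rceil$ codewords independently and uniformly from the sphere of radius $\sqrt{nS}$. Define
$$T_j=\big\{\mathbf y:\ \|\mathbf y-\mathbf c_j\|^2\le n(1+\epsilon),\ \ |\langle\mathbf y-\mathbf c_j,\mathbf c_j\rangle|\le n\epsilon\big\}.$$

#### Error Analysis for the GSF

Chebyshev's inequality gives $P_i(T_i^c)\to0$. Since $R>C$, Lemma 1 shows that $P_{\rm c}$ is exponentially small. It remains to bound the overlaps. Put
$$\rho=\frac{S-v}{S+v}\in\Big(\frac S{1+S},1\Big),\qquad\text{so that}\qquad v=S\,\frac{1-\rho}{1+\rho}.$$
Write $\langle\mathbf c_i,\mathbf c_j\rangle=nSr$, and suppose that $\mathbf y=\mathbf c_i+\mathbf z\in T_i\cap T_j$. In particular, $\langle\mathbf y,\mathbf c_j\rangle\ge n(S-\epsilon)$.

*Pairs with $r\le\rho$.* The vector $\mathbf w=\mathbf c_j-r\mathbf c_i$ satisfies
$$\|\mathbf w\|^2=nS(1-r^2),\qquad\langle\mathbf z,\mathbf w\rangle\ge n\big(S(1-r)-2\epsilon\big)>0.$$
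So $\mathbf w\neq0$, and the cosine between $\mathbf z$ and $\mathbf w$ is positive with square at least
$$\frac{(S(1-r)-2\epsilon)^2}{(1+\epsilon)S(1-r^2)}\ge(1-O(\epsilon))\,S\,\frac{1-r}{1+r}\ge v-O(\epsilon).$$
Applying (2) to the direction of the noise, every such pair has
$$\omega_{ij}\le\theta:=(1-v+O(\epsilon))^{(n-1)/2}.$$

*Pairs with $r>\rho$.* Let $b=S(1-\rho)<\rho$ and $\beta=\rho^2+S(1-\rho)^2$. The vector $\mathbf a=\rho\mathbf c_i+b\mathbf z=(\rho-b)\mathbf c_i+b\mathbf y$ satisfies
$$\langle\mathbf a,\mathbf c_j\rangle\ge n(S\beta-b\epsilon),\qquad\|\mathbf a\|^2\le n(S\beta+O(\epsilon)).$$
Its cosine with $\mathbf c_j$ is therefore positive with square at least $\beta-O(\epsilon)$. The codeword $\mathbf c_j$ is independent of $\mathbf c_i$ and the noise, so (2) gives
$$\mathbb E\sum_{j\ne i}\omega_{ij}\mathbf 1\{\omega_{ij}>\theta\}\le N(1-\beta+O(\epsilon))^{(n-1)/2}.$$
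This tends to zero for small $\epsilon$, because $1-\beta=(1-\rho^2)(1-v)=2^{-2R_0(v)}$.

*Total overlap.* On $T_i$ we have $\|\mathbf y\|^2\le n(S+1+3\epsilon)$. Applying (2) to $\mathbf y$ and $\mathbf c_j$ gives
$$\mathbb E\sum_{j\ne i}\omega_{ij}=O(B),\qquad B=2^{n(R-C+O(\epsilon))}.$$

We have thus obtained an $(N,\theta,B)$-family. For $\kappa<\kappa_{\rm d}$, choose $v\in(u,u^*)$. Then $K\theta\to0$ for small $\epsilon$, and Lemma 2(a) applies. Letting $R\uparrow R_0(v)$ and $v\downarrow u$ proves the lower bound in Theorem 1(b). The same codes prove the deterministic existence claim in Theorem 1(c).

For stochastic encoders, take $v$ close to $u^*$, then $R$ close to $C$, and then $\epsilon$ small. We have $\theta N\ge1$ because $\kappa_{\rm d}<C$. The exponent of $\sqrt{N/\theta}/B^2$ approaches $\frac12(C+\kappa_{\rm d})=\kappa_{\rm s}$. So Lemma 2(b) applies to every $\kappa<\kappa_{\rm s}$.

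#### Codebook Construction and Decoding for a DMC

Fix a law $P_{UX}$ with $U$ finite and $X\sim P$. Let $X'$ be a replica of $X$ given $(U,Y)$, and put
$$I_1=I(U;Y),\qquad I_2=I(X;Y|U),\qquad J_U=\sum_uP_U(u)J(P_{X|U=u}).$$
Then $I_1+I_2=I(P)$ and $I(X;X'|U)=I_2-J_U$. Fix $\eta>0$ and $0<\epsilon<\eta/2$.

Draw $\lceil2^{n(I_1-\epsilon)}\rceil$ centers $\mathbf u_k$ independently from $P_U^n$. By the random coding theorem for the channel $P_{Y|U}$, there are disjoint sets $D_k$, depending only on the centers, whose expected average error tends to zero. If $I_1\le\epsilon$, there is only one center and this is trivial.

For each center, draw a cloud of $\lceil2^{n(I_2+3\epsilon)}\rceil$ codewords independently from $P^n_{X|U}(\cdot|\mathbf u_k)$. The total number is $N\ge2^{n(I(P)+2\epsilon)}$. For a codeword $\mathbf c_j$ in cloud $k$, define
$$T_j=D_k\cap\big\{\mathbf y:\ W^n(\mathbf y|\mathbf c_j)\ge2^{n(I_2-\epsilon)}P^n_{Y|U}(\mathbf y|\mathbf u_k)\big\}.$$

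#### Error Analysis for a DMC

The expected average of $P_i(T_i^c)$ vanishes, by the choice of the $D_k$ and the law of large numbers. Taking $q=P_Y^n$ and $\Lambda=2^{n(I(P)+\epsilon)}$ in (3) shows that $\mathbb EP_{\rm c}$ is exponentially small.

Codewords in different clouds have $\omega_{ij}=0$. For distinct indices in a cloud with center $\mathbf u$,
$$\omega_{ij}\le2^{-n(I_2-\epsilon)}\Gamma,\qquad\Gamma=\sum_{\mathbf y}\frac{W^n(\mathbf y|\mathbf c_i)W^n(\mathbf y|\mathbf c_j)}{P^n_{Y|U}(\mathbf y|\mathbf u)}=\frac{P^n_{XX'|U}(\mathbf c_i,\mathbf c_j|\mathbf u)}{P^n_{X|U}(\mathbf c_i|\mathbf u)\,P^n_{X|U}(\mathbf c_j|\mathbf u)}.$$
Since $\mathbb E\Gamma=1$, we may take $B=2^{4n\epsilon}$. Set $\theta=2^{-n(J_U-\eta)}$. A change of measure gives
$$\mathbb E\sum_{j\ne i}\omega_{ij}\mathbf 1\{\omega_{ij}>\theta\}\le2B\cdot P^n_{UXX'}\big\{\log\Gamma>n\big(I(X;X'|U)+\eta/2\big)\big\}.$$
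Under $P^n_{UXX'}$, the variable $\log\Gamma$ is a sum of $n$ bounded i.i.d. terms with mean $I(X;X'|U)$. The last probability is therefore at most $2^{-cn}$, with $c>0$ independent of $\epsilon$. Choosing $\epsilon<c/4$ establishes (5).

For small $\eta$ and $\epsilon$, Lemma 2(a) applies to any $\kappa<J_U$ and gives a rate above $I(P)$. Since $J_U\le I(P)$, we have $\theta N\ge1$, so Lemma 2(b) applies to any $\kappa<\frac12(I(P)+J_U)$. Optimizing over $P_{UX}$ proves the existence claims in Theorem 2(a) and (b).

For a symmetric channel, the uniform law achieves capacity. It is also the average of the group translates of any maximizer of $J$. Hence $\hat J(\text{uniform})=\kappa_{\rm d}$, which proves Theorem 2(c).

### 3.3 Converse Proof

This proof also has two steps.

- **Step 1:** We show that a replica of the message can differ from the message only by carrying about $\log K$ bits of information on the noise.
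- **Step 2:** We bound this information for all input distributions.

**Lemma 3.** Every union code has sets $A_i\subseteq T_i$ such that
$$P_i(A_i)\ge1-e_1-e_2,\qquad P_i(A_i\cap T_j)\le1/K\quad(j\ne i).$$

*Proof.* Start with $A_i=T_i$. While some $j\ne i$ violates the second inequality, remove $T_j$ from $A_i$. Each step removes mass greater than $1/K$, so there are fewer than $K$ steps. The type II condition bounds the total mass removed by $e_2$. ∎

In [6], only target sets of size exactly $K$ are tested. Lemma 3 also holds under that convention when $M>K$. Indeed, pad the removed indices to $K-1$ indices other than $i$. The union of their sets has mass at most $e_2$, and adding $T_i$ raises the mass to at least $1-e_1$. Our converses use the code only through Lemma 3.

**Lemma 4.** Let $V$ be a uniform message of a union code with $K\ge2$, and let $\mathbf Y$ be the output. If $(V',\mathbf Y)$ has the same law as $(V,\mathbf Y)$, then
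$$\Pr[V'=V]\ge1-2(e_1+e_2)-\frac{I(V';\mathbf Y|V)+1}{\log K}.\tag{6}$$

*Proof.* Let $F$ be the event that $V'\ne V$ and $\mathbf Y\in A_V\cap A_{V'}$. By Lemma 3,
$$\Pr[F]\ge\Pr[V'\ne V]-2(e_1+e_2).$$
Under the law $P_{VV'}P_{\mathbf Y|V}$, the same event has probability at most $1/K$. The divergence of the true law from this one is $I(V';\mathbf Y|V)$. Data processing therefore gives $I(V';\mathbf Y|V)\ge\Pr[F]\log K-1$. ∎

**Lemma 5.** Let $\mathbf X$ have any distribution on admissible inputs.

(a) For a DMC, let $\mathbf X'$ be a replica of $\mathbf X$ given $\mathbf Y$, and let $\bar P=\frac1n\sum_tP_{X_t}$. Then
$$I(\mathbf X';\mathbf Y|\mathbf X)\le n\hat J(\bar P).$$

(b) For channel (1) and $0<s\le1$, write $\mathbf U=\mathbf X+\sqrt s\,\mathbf Z_1$ and $\mathbf Y=\mathbf U+\sqrt{1-s}\,\mathbf Z_2$, with independent standard Gaussian noises. Let $\mathbf X'$ be a replica of $\mathbf X$ given $\mathbf U$. Then
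$$I(\mathbf X';\mathbf Y|\mathbf X)\le nk(s),\qquad k(s)=-\frac12\log\Big(1-\frac{sS}{2S+s}\Big).$$

The proof is in Appendix B. The function $k$ increases continuously and strictly from $0$ to $k(1)=\kappa_{\rm d}$.

#### Deterministic Thresholds

Let $V'$ be a replica of $V$ given $\mathbf Y$. Then
$$\Pr[V'=V]=\mathbb E\sum_i\Pr[V=i|\mathbf Y]^2\le P_{\rm c}.\tag{7}$$
The conditional law of $\mathbf Y$ given $(V,V')$ depends only on the two codewords. Hence $I(V';\mathbf Y|V)=I(\mathbf X';\mathbf Y|\mathbf X)$. By Lemma 5, with $s=1$ in the Gaussian case, this is at most $n\kappa_{\rm d}$. Now (6) and (7) give (4) with $\kappa^*=\kappa_{\rm d}$.

#### Stochastic Thresholds

Let $(V',\mathbf X')$ be a replica of $(V,\mathbf X)$ given $\mathbf Y$. The Markov chain $V'-\mathbf Y-V$ gives
$$I(V';\mathbf Y|V)\le I(V';\mathbf Y)=I(V;\mathbf Y).$$
The law of $\mathbf Y$ given $(V,\mathbf X,V',\mathbf X')$ depends only on $(\mathbf X,\mathbf X')$. So the chain rule also gives
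$$I(V';\mathbf Y|V)\le I(\mathbf X,V',\mathbf X';\mathbf Y|V)=I(\mathbf X;\mathbf Y|V)+I(\mathbf X';\mathbf Y|\mathbf X).$$
Adding the two inequalities yields
$$2I(V';\mathbf Y|V)\le I(\mathbf X;\mathbf Y)+I(\mathbf X';\mathbf Y|\mathbf X).$$
By Lemma 5, the right side is at most $n[I(\bar P)+\hat J(\bar P)]$ for a DMC, and at most $n(C+\kappa_{\rm d})$ for channel (1). In both cases it is at most $2n\kappa_{\rm s}$. Thus (6) and (7) give (4) with $\kappa^*=\kappa_{\rm s}$.

#### Capacity Bounds

For a DMC and $\kappa>\kappa_{\rm d}$, (4) and the strong converse for transmission [16] give $\mathbb C_{\rm DKI}(\kappa)\le C$. This completes the proof of Theorem 2.

For the GSF, take a deterministic $\kappa$-sequence and any $s\in(0,1]$ with $k(s)<\kappa$. Let $V'$ be a replica of $V$ given the less noisy observation $\mathbf U$ of Lemma 5(b). The pair $(V',\mathbf Y)$ still has the law of $(V,\mathbf Y)$. By Lemmas 4 and 5, the message can be guessed from $\mathbf U$ with probability at least $1-k(s)/\kappa-o(1)$. Lemma 1, with $a$ a large multiple of $\sqrt n$, then gives
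$$\log M\le\frac n2\log(1+S/s)+O(\sqrt n).$$
If $\kappa\ge\kappa_{\rm d}$, let $s\uparrow1$ to obtain the bound $C$. Otherwise, let $s$ increase to the solution $2Su/(S-u)$ of $k(s)=\kappa$, where $1+S/s=(S+u)/(2u)$. This completes the proof of Theorem 1. ∎

**Remark 3.** The argument also covers the growing target sets of [6]. Suppose that $K\to\infty$, $\log K=o(n)$, and the errors vanish. Choose $s$ with $nk(s)=(1-\epsilon)\log K$, so that $s\sim4(1-\epsilon)(\ln K)/n$. Since Lemma 1 is uniform in $s$ and $\epsilon>0$ is arbitrary, deterministic union codes for the GSF satisfy
$$\log M\le\frac n2\log\frac{nS}{4\ln K}+o(n).$$

## 4 Summary and Future Directions

For union decoders with vanishing errors, we determined the target rate above which identification forces a nonvanishing probability of decoding. The result covers the GSF and all DMCs, with deterministic or stochastic encoding. On the GSF and on symmetric DMCs, the deterministic threshold is also the point where the DKI capacity falls to the Shannon capacity. Three questions remain open.

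- **Exact Capacity Below the Threshold.** We have not closed the gap in Theorem 1(b). As $\kappa\to0$ it tends to half a bit, the same as the gap between the Minkowski and Blichfeldt exponents for sphere packing.
- **Asymmetric Channels.** For a general DMC, the decoding threshold is exact, but Theorem 2(b) only brackets the target rate at which the gain in rate ends.
- **Nonvanishing Errors.** Inequality (6) is useful only for small errors. We do not know whether the thresholds stay the same for all fixed $e_1,e_2$ with $e_1+e_2<1$.

## Appendix A: Proof of Lemma 2(b)

We group the codewords into random bins and treat each bin as one message.

Let $\ell=\lceil\sqrt{\theta N}\rceil\le2\sqrt{\theta N}$. By assumption, $\ell=o(N)$. Delete at most half of the indices so that all off-diagonal row and column sums of $(\omega_{ij})$ are $O(B)$. Then delete fewer than $\ell$ more, leaving $M\ell\ge N/3$ indices. We have $M\ge\frac16\sqrt{N/\theta}$, so $KB^2/M\to0$. In particular, $M$ is exponentially large.

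Partition the remaining indices uniformly at random into $M$ bins of size $\ell$. To send bin $a$, transmit a uniform codeword from it. Its decoding set is $\bigcup_{i\in a}T_i$. Put
$$\lambda_{ij}=\omega_{ij}\mathbf 1\{\omega_{ij}\le\theta\},\qquad\Omega_{ab}=\frac1\ell\sum_{i\in a,\,j\in b}\lambda_{ij}.$$
By the union bound and Cauchy–Schwarz, both errors of message $a$, for every target set, are at most
$$\Delta_a=\frac1\ell\sum_{i\in a}\delta_i+\Big(K\sum_{b\ne a}\Omega_{ab}^2\Big)^{1/2}.$$

The quantity $\ell^2\sum_{a\ne b}\Omega_{ab}^2$ is the sum of $\lambda_{ij}\lambda_{i'j'}$ over indices such that $i,i'$ share one bin and $j,j'$ share another. There are three kinds of terms.

- Terms with $(i,j)=(i',j')$ contribute $O(\theta NB)$.
- Terms in which exactly one of $i=i'$ and $j=j'$ holds have total weight $O(NB^2)$. Each occurs with probability $O(\ell/N)$.
- Terms with four distinct indices have total weight $O(N^2B^2)$. Each occurs with probability $O(\ell^2/N^2)$.

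Since $\theta N\le\ell^2$, we obtain $\mathbb E\sum_{a\ne b}\Omega_{ab}^2=O(B^2)$. By Jensen's inequality,
$$\mathbb E\,\frac1M\sum_a\Delta_a\le o(1)+O\big(\sqrt{KB^2/M}\big)\to0.$$

It remains to bound the decoding probability. Let $\pi_i$ be the posterior probability of index $i$ given the output, and let $\pi_a=\sum_{i\in a}\pi_i$. The output law does not depend on the partition. Two distinct indices share a bin with probability at most $1/M$, so for each output
$$\mathbb E\sum_a\pi_a^2\le\max_i\pi_i+1/M.$$
Since $\max_a\pi_a\le(\sum_a\pi_a^2)^{1/2}$, the expected probability of guessing the bin is at most $(3P_{\rm c}+1/M)^{1/2}$, where $P_{\rm c}$ refers to the original family. This is exponentially small.

Choose a partition for which this probability and the average of $\Delta_a$ are each at most three times their expectations. Keeping the half of the bins with the smallest $\Delta_a$ gives the required code. ∎

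## Appendix B: Proof of Lemma 5

**(a)** Fix a coordinate $t$ and condition on all the other outputs $\mathbf Y_{-t}$. Let $\mu$ be the resulting conditional law of $\mathbf X$, and let $\pi_t$ be its $t$th marginal. By memorylessness, the conditional law of $(\mathbf X,\mathbf X',Y_t)$ is
$$\mu(\mathbf x)\,\mu(\mathbf x')\,\frac{W(y_t|x_t)\,W(y_t|x'_t)}{(\pi_tW)(y_t)}.$$
Under this law, $(X_t,X'_t,Y_t)$ is exactly the single-letter triple that defines $J(\pi_t)$. Moreover, $Y_t$ depends on $(\mathbf X,\mathbf X')$ only through $(X_t,X'_t)$. Averaging over $\mathbf Y_{-t}$ gives
$$H(Y_t|X_t)-H(Y_t|\mathbf Y_{-t},\mathbf X,\mathbf X')=\mathbb EJ(\pi_t).$$
We also have $H(\mathbf Y|\mathbf X)=\sum_tH(Y_t|X_t)$. Since conditioning reduces entropy,
$$H(\mathbf Y|\mathbf X,\mathbf X')\ge\sum_tH(Y_t|\mathbf Y_{-t},\mathbf X,\mathbf X').$$
Therefore $I(\mathbf X';\mathbf Y|\mathbf X)\le\sum_t\mathbb EJ(\pi_t)$. This is at most $n\hat J(\bar P)$, because $\frac1n\sum_t\mathbb E\pi_t=\bar P$.

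**(b)** For a random vector $\mathbf A$ with a smooth density $f$, define
$$\mathsf N(\mathbf A)=\frac{2^{2h(\mathbf A)/n}}{2\pi e},\qquad\mathsf F(\mathbf A)=\mathbb E\|\nabla\ln f(\mathbf A)\|^2.$$
We use Stam's inequality $\mathsf N(\mathbf A)\,\mathsf F(\mathbf A)\ge n$ and the entropy power inequality $\mathsf N(\mathbf A+\mathbf B)\ge\mathsf N(\mathbf A)+\mathsf N(\mathbf B)$ for independent vectors [12].

Let $\varphi$ be the density of $\mathcal N(0,sI_n)$, let $q$ be the density of $\mathbf U$, and let $\mathbf m(\mathbf u)=\mathbb E[\mathbf X|\mathbf U=\mathbf u]$. Differentiation gives $\nabla\ln q(\mathbf u)=(\mathbf m(\mathbf u)-\mathbf u)/s$. Given $(\mathbf X,\mathbf X')=(\mathbf x,\mathbf x')$, the density $f$ of $\mathbf U$ is proportional to $\varphi(\mathbf u-\mathbf x)\varphi(\mathbf u-\mathbf x')/q(\mathbf u)$. Hence
$$s\,\nabla\ln f(\mathbf u)=(\mathbf x-\mathbf u)+(\mathbf x'-\mathbf m(\mathbf u)).$$
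The second term is bounded, so $f$ has Gaussian tails and finite Fisher information $\mathsf F(\mathbf x,\mathbf x')$.

The two terms are orthogonal in expectation, because $\mathbb E[\mathbf X'|\mathbf X,\mathbf U]=\mathbf m(\mathbf U)$. Comparison with the linear estimator $\frac S{S+s}\mathbf U$ gives $\mathbb E\|\mathbf X'-\mathbf m(\mathbf U)\|^2\le nsS/(S+s)$. Thus
$$\mathbb E\,\mathsf F(\mathbf X,\mathbf X')\le\frac1{s^2}\Big(ns+\frac{nsS}{S+s}\Big)=\frac{n(2S+s)}{s(S+s)}.$$

Conditionally on $(\mathbf x,\mathbf x')$, the two quoted inequalities give $\mathsf N(\mathbf Y)\ge n/\mathsf F(\mathbf x,\mathbf x')+1-s$. The function $F\mapsto\log(n/F+1-s)$ is convex and decreasing. By Jensen's inequality,
$$h(\mathbf Y|\mathbf X,\mathbf X')\ge\frac n2\log\Big[2\pi e\Big(\frac{s(S+s)}{2S+s}+1-s\Big)\Big]=\frac n2\log(2\pi e)-nk(s).$$
Since $h(\mathbf Y|\mathbf X)=\frac n2\log(2\pi e)$, the claim follows. ∎

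## Appendix C: Proof of Theorem 3

Achievability is Ahlswede's inner bound [5]. If $R,E>0$ and $R+2E<C$, then [1, Theorem 2] gives identification codes with $\log\log M\ge nR$, vanishing type I error, and type II error at most $2^{-nE}$. For $E>\kappa$, the union bound makes them union codes.

For the converse, we use the following fact.

> $(\ast)$ In a measure space of total mass at most one, among any $m\ge2/\alpha$ sets of measure at least $\alpha$, two intersect in measure at least $\alpha^2/2$.

Indeed, let $\tau\ge m\alpha\ge2$ be the sum of their measures. By Cauchy–Schwarz, the measures of the intersections over ordered distinct pairs sum to at least $\tau^2-\tau\ge m^2\alpha^2/2$.

**Reduction to one likelihood level.** Let $Q^*$ be the capacity-achieving output law, so that $D(W(\cdot|x)\|Q^*)\le C$ for all $x$ [16]. Fix $\epsilon>0$, put $Q=(Q^*)^n$ and $\Lambda=2^{n(C+\epsilon)}$, and define
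$$\tilde W_{\mathbf x}(\mathbf y)=W^n(\mathbf y|\mathbf x)\,\mathbf 1\{W^n(\mathbf y|\mathbf x)\le\Lambda Q(\mathbf y)\},\qquad\tilde P_i=\sum_{\mathbf x}E_i(\mathbf x)\tilde W_{\mathbf x}.$$
By Chebyshev's inequality, these measures have mass $1-o(1)$ uniformly.

Let $c=1-e_1-e_2$ and take $A_i$ from Lemma 3. For large $n$, the part of $A_i$ where $c/2\le\tilde P_i/Q\le\Lambda$ has $\tilde P_i$-mass at least $c/3$. Split this range into $O(n)$ dyadic levels. After keeping an $\Omega(1/n)$ fraction of the messages, we have a common level $L\le\Lambda$, a number $\xi=\Omega(1/n)$, and sets $F_i\subseteq A_i$ with
$$\tilde P_i(F_i)\ge\xi,\qquad L\le\tilde P_i/Q<2L\ \text{ on }F_i.$$
It follows that
$$Q(F_i)\ge\frac\xi{2L},\qquad Q(F_i\cap F_j)\le\frac1{KL}\quad(i\ne j).\tag{8}$$
If fewer than $4L/\xi$ messages remain, then $\log M=O(n)$ and we are done. Otherwise, $(\ast)$ and (8) give $L\ge\xi^2K/8$.

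**Signatures.** Put $\ell=\lceil2^{n(C-2\kappa+2\epsilon)}\rceil$ and $G=2L+\Lambda/\ell$. A *signature* is a tuple of inputs $(\mathbf x_1,\dots,\mathbf x_\ell)$. It determines the measures
$$\hat P=\frac1\ell\sum_k\tilde W_{\mathbf x_k},\qquad\nu=\hat P\cdot\mathbf 1\{\hat P\le2GQ\}.$$
Draw the entries independently from $E_i$. For $\mathbf y\in F_i$, we have $\mathbb E\hat P(\mathbf y)=\tilde P_i(\mathbf y)$ and
$$\mathbb E\hat P(\mathbf y)^2\le\tilde P_i(\mathbf y)^2+\frac\Lambda\ell Q(\mathbf y)\tilde P_i(\mathbf y)\le G\,Q(\mathbf y)\tilde P_i(\mathbf y).$$
Since $\nu\ge\hat P-\hat P^2/(2GQ)$, it follows that $\mathbb E\nu(F_i)\ge\xi/2$. Assign to each remaining message a signature with $\nu(F_i)\ge\xi/2$.

Suppose that at least $4/\xi$ messages share a signature. By $(\ast)$, two of them have $\nu(F_i\cap F_j)\ge\xi^2/8$. On the other hand, (8) and the lower bound on $L$ give
$$\nu(F_i\cap F_j)\le\frac{2G}{KL}\le\frac4K+\frac{16\Lambda}{\ell\,\xi^2K^2}.$$
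The right side is exponentially small, which is a contradiction for large $n$.

There are $|\mathcal X|^{n\ell}$ signatures, so $M\le O(n^2)\,|\mathcal X|^{n\ell}$. For $\kappa<C/2$, letting $\epsilon\downarrow0$ gives the stated limit. For $\kappa>C/2$, a small $\epsilon$ gives $\ell=1$, and hence $\log M=O(n)$. ∎
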